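# Bandit Feedback Is Computationally Harder than Full Information: Tight Regret Bounds for Contextual Bandits with Classification Oracles and Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an efficient full-information learner for a policy class yields an efficient contextual bandit algorithm with $\sqrt T$ regret, and show that it does not.

As a preliminary result, we turn any online classification oracle with regret $\sqrt{RT}$ into a $K$-action bandit algorithm with regret $O((K^2R)^{1/3}T^{2/3}+\sqrt{DR\log T})$, where $D$ is the total delay. No stability or FIFO assumption is needed.

Our main result is that this rate is optimal in all four parameters, up to logarithms, among reductions that make at most $\exp(cR/\log K)$ oracle calls. The $T^{2/3}$ term is unavoidable even on i.i.d. realizable instances, where a regression oracle gives $\sqrt T$ regret.

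We complement this unconditional bound with a separation that involves no oracle. We construct a class that has $\widetilde O(\sqrt T)$ full-information regret in polynomial time and $\widetilde O(\sqrt T)$ bandit regret in unbounded time. Under the planted clique hypothesis, its optimal polynomial-time bandit regret exponent is $2/3$.

## 1 Introduction

In the contextual multi-armed bandit (CMAB) problem, a learner repeatedly sees a context, picks one of $K$ actions, and is told the reward of that action only. It competes with the best policy in a class $\Pi$. In advertising, the context describes a visitor, the action is an ad, and the reward is a purchase that may be reported much later.

Statistically, the missing feedback is cheap. For $N$ policies, EXP4 has regret $O(\sqrt{KT\log N})$, only $\sqrt K$ times the full-information rate (Auer et al., 2002). Levy, Erez, Cohen and Mansour (2025) show that delays of total length $D$ add $\Theta(\sqrt{D\log N})$.

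These algorithms enumerate the policies. To obtain efficiency, Levy et al. follow Foster and Rakhlin (2020) and move to function approximation. There, the mean rewards belong to a known class, and the learner has an online *regression* oracle for it.

A more direct route keeps the policy class and assumes only what is plainly necessary: that the class can be learned efficiently when all rewards are shown. Known reductions from this assumption explore uniformly and have regret of order $T^{2/3}$ at best. A similar $T^{2/3}$ barrier, for offline oracles with i.i.d. contexts and adversarial rewards, was recently broken by Banihashem and Hajiaghayi (2026). This raises the following question:

*If a policy class can be learned efficiently with $\sqrt T$ regret under full information, what regret is efficiently achievable under bandit feedback, with or without delays?*

We show that the answer is $T^{2/3}$ in general. To see why, consider a good policy that leaves the default action on a $\delta$ fraction of contexts. Statistically, about $1/\delta$ exploratory plays identify it. Its advantage on $\ell$ such plays is only $\delta\ell$, which a learner with regret $\sqrt\ell$ may ignore until $\ell\approx1/\delta^2$. The bandit algorithm then pays $\min\{1/\delta^2,\delta T\}$. Our task is to prove that neither ingenious use of the learner nor other efficient computation avoids this cost.

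**Summary of contributions.** Let $s\le K$ bound the $\ell_1$ norm of the reward vectors, so that $s=K$ is the general case.

(1) From any online classification oracle with regret $\sqrt{RT}$ we obtain regret $O((sKR)^{1/3}T^{2/3}+\sqrt{DR\log T})$, with four calls per round (Theorem 3.1). The delay term does not depend on $K$, and the oracle need not be stable.

(2) We prove a matching unconditional lower bound (Theorem 4.1 and Corollary 4.2). Even with a near-optimal full-information learner for $N$ policies, regret $o((sK\log N)^{1/3}T^{2/3})$ requires $\Omega(N)$ calls. Regression oracles are therefore strictly more useful than online classification oracles.

(3) Assuming that planted cliques are hard to find, we prove the same gap between $\sqrt T$ and $T^{2/3}$ for *all* polynomial-time algorithms (Theorem 5.2). The instance has two actions, realizable stochastic rewards and adaptively chosen contexts.

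To our knowledge, no lower bound above order $\sqrt T$ was known for this question in either model.

### 1.1 Additional related work

**Reductions for CMAB.** Uniform exploration underlies Epoch-Greedy (Langford and Zhang, 2007) and the Banditron (Kakade et al., 2008). Abernethy and Rakhlin (2009) asked whether the latter's $T^{2/3}$ rate can be improved efficiently. Rakhlin and Sridharan (2016, Section 6.5) give a general reduction to full information. Foster and Krishnamurthy (2018) obtain better rates for some classes from full-information learners with local-norm guarantees. Our results show that such a strengthening cannot be produced efficiently from a plain regret bound. Daniely and Helbertal (2013) and Erez et al. (2024) study the statistical price of bandit feedback, the latter with sparse rewards.

With i.i.d. contexts and exact offline optimization over a finite class, $\sqrt T$ regret is known for stochastic rewards (Agarwal et al., 2014). For adversarial rewards, see Syrgkanis et al. (2016), Buzaglo and Hazan (2026), and Banihashem and Hajiaghayi (2026).

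**Delayed feedback.** Cesa-Bianchi et al. (2016) showed that delay is additive for multi-armed bandits. Running several copies of a learner is due to Weinberger and Ordentlich (2002) and Joulani et al. (2013). Ryabchenko et al. (2026) give a reduction for delayed online convex optimization.

**Computational lower bounds.** Blum (1994) and Hazan and Koren (2016) separate offline from online learning. We separate two online problems that differ only in their feedback. Planted clique has been used for lower bounds in statistics (Berthet and Rigollet, 2013) and in full-information online learning (Awasthi et al., 2015). Diakonikolas et al. (2023) prove a related quadratic gap for noisy halfspaces in the statistical query model.

## 2 Problem Setup

**Contextual MAB.** The actions are $\{0,\dots,K-1\}$, with $K\ge2$. In round $t$, the environment chooses a context $x_t\in\mathcal X$ and a reward vector $r_t\in[0,1]^K$ with $\|r_t\|_1\le s$, where $s\in\{1,\dots,K\}$. The learner sees $x_t$ and plays $a_t$. A policy maps contexts to distributions over actions, and we identify action $a$ with the unit vector $e_a$.

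**Delayed feedback.** The pair $(t,r_t(a_t))$ arrives at the end of round $t+d_t$, where $\sum_td_t\le D$. The delays are *FIFO* if $t+d_t$ is nondecreasing. An *oblivious* environment fixes contexts, rewards and delays independently of the learner's actions. An *adaptive* one may use the actions of earlier rounds.

**Learning objective.** The regret is
$$\mathrm{Reg}_T=\sup_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(\langle\pi(x_t),r_t\rangle-r_t(a_t)\big).$$

**Oracles and reductions.** A *history* is a finite sequence of examples $(x,z)\in\mathcal X\times[-1,1]^K$. An *online classification oracle* $\mathcal O$ maps each history to a policy, not necessarily in $\Pi$.

**Assumption 2.1 (Oracle regret).** For every history $(x_j,z_j)_{j\le\ell}$, with prefixes $h_j$, and every $\pi\in\Pi$,
$$\sum_{j=1}^{\ell}\big\langle\pi(x_j)-\mathcal O(h_{j-1})(x_j),\,z_j\big\rangle\le\sqrt{R\ell}.$$

Hedge with a decreasing step size satisfies this with $R=O(\log N)$.

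A *reduction* knows the numerical parameters but accesses $\Pi$ only through calls. It stores histories, initially just the empty one. An **update** call appends any example to any stored history, keeping the old history too. A **predict** call returns $\mathcal O(h)$ for a stored $h$. A reduction may therefore clone or rewind the oracle and feed it fabricated data. Its other computation is free.

## 3 Warmup: A Reduction with Additive Delay

### 3.1 Algorithm: Coupled Uniform Exploration

Giving importance-weighted rewards to a pool of oracle copies would multiply the delay term by a power of $K$. We instead divide the work. One copy $\mathsf A$ handles the estimation noise and is consulted only when feedback arrives, so it faces no delay. A pool $\mathsf B_1,\mathsf B_2,\dots$ chooses the actions and receives only bounded vectors that pull it toward $\mathsf A$. The coupling resembles the distance penalty of Cutkosky and Orabona (2018).

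**Algorithm 1.** Set $\varepsilon=\min\{1,(sKR/T)^{1/3}\}$. In round $t$:

1. Let $c(t)$ be the least index such that $\mathsf B_{c(t)}$ is not waiting for feedback. Let $q_t$ be its prediction at $x_t$.
2. Draw $\xi_t\sim\mathrm{Ber}(\varepsilon)$ and a uniform action $\bar a_t$. Play $\bar a_t$ if $\xi_t=1$, and otherwise sample from $q_t$.
3. For each round $u$ whose feedback arrives now, in increasing order:
   - Let $y_u$ be the prediction of $\mathsf A$ at $x_u$, and set $w_u(a)=\mathbf 1\{y_u(a)>q_u(a)\}$.
   - Update $\mathsf B_{c(u)}$ with $(x_u,w_u)$.
   - Draw $b_u\sim\mathrm{Ber}(\xi_ur_u(a_u))$ and $\zeta_u\sim\mathrm{Ber}(\varepsilon/K)$. Set $z_u=b_ue_{\bar a_u}-\zeta_uw_u$. If $z_u\ne0$, update $\mathsf A$ with $(x_u,z_u)$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds for $\ell\le T$. Against an oblivious environment with arbitrary delays, or an adaptive one with FIFO delays, Algorithm 1 satisfies*
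$$\mathrm{Reg}_T\le4(sKR)^{1/3}T^{2/3}+\sqrt{DR(1+\ln T)}.$$

The algorithm makes at most $4T$ calls and does not need to know $D$. The proof is in Appendix A.

## 4 Optimality Among All Reductions

We prove the lower bound for reductions that have two further kinds of calls. Let $\Pi=\{\pi_1,\dots,\pi_N\}$, and let $\bar\Pi\supseteq\Pi$ be a convex relaxation.

- A **lookup** of an index $i$ returns the whole policy $\pi_i$.
- An **optimize** call takes a table $\Gamma:\mathcal X\to\mathbb R^K$ and returns an exact maximizer over $u\in\bar\Pi$ of $\langle u,\Gamma\rangle=\sum_x\langle u(x),\Gamma(x)\rangle$.

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ such that the following holds for all $K$, $s$, $N\ge100$ and $T\ge10^6$. For every reduction making at most $N/100$ calls of the four kinds, there exist*

- *a list $\Pi$ of $N$ deterministic policies and a convex class $\bar\Pi\supseteq\Pi$ with an exact optimizer,*
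- *an oracle with outputs in $\bar\Pi$ that satisfies Assumption 2.1 for all of $\bar\Pi$, with $R=C_0\ln N\ln K$, and*
- *an i.i.d. environment without delays,*

*such that*
$$\mathrm{Reg}_T\ge c\min\big\{T,\ (sK\ln N)^{1/3}T^{2/3}\big\}.$$
*The mean reward function belongs to the class $\mathcal F=\{f_\pi:\pi\in\Pi\}$ defined in (1) below.*

With $N$ lookups one can run EXP4, so the number of calls is tight up to a constant. Adding the usual lower bound for delays determines the optimal regret.

**Corollary 4.2.** *There is an absolute $c>0$ such that the following holds when $T\ge10^6$ and $4T\le Q\le e^{cR/\ln K}$. Let $\mathfrak R$ be the least worst-case regret of a reduction with $Q$ calls, over all classes, oracles satisfying Assumption 2.1, and oblivious environments. Then*
$$c\min\Big\{T,\ \Big(\frac{sKR}{\ln K}\Big)^{1/3}T^{2/3}+\sqrt{DR}\Big\}\ \le\ \mathfrak R\ \le\ \min\Big\{T,\ 4(sKR)^{1/3}T^{2/3}+\sqrt{DR(1+\ln T)}\Big\}.$$

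**Why regression is different.** The class $\mathcal F$ admits an online regression oracle with square-loss regret $O(\log N)$. One call to it per round gives regret $O(\sqrt{KT\log N})$ on the same instances (Foster and Rakhlin, 2020). For large $T$, Theorem 4.1 shows that such an oracle cannot be built from $o(N)$ classification calls.

### 4.1 The construction

**The environment.** Let $|\mathcal X|=50T^2$, and set
$$\Lambda=8\ln N,\qquad\delta=\frac1{100}\min\Big\{1,\Big(\frac{sK\Lambda}T\Big)^{1/3}\Big\},\qquad\rho=\frac s{8K}.$$
Note that $\delta T\ge100$. Let $\nu$ put mass $1-\delta$ on action $0$ and $\delta/(K-1)$ on each other action. Draw all values $\pi_i(x)$ independently from $\nu$. Draw $i_\star$ uniformly, and write $\pi_\star=\pi_{i_\star}$. Define
$$f_\pi(x,a)=\begin{cases}1/4,&a=0,\\1/2,&a=\pi(x)\ne0,\\\rho,&\text{otherwise.}\end{cases}\tag{1}$$

Contexts are uniform. The reward vector is binary, has at most $s$ ones, and has mean $f_{\pi_\star}(x_t,\cdot)$. Such a distribution exists because the means sum to at most $3/4+s/8\le s$, and the polytope $\{r\in[0,1]^K:\|r\|_1\le s\}$ has binary vertices.

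Call round $t$ a *mistake* if $a_t\ne\pi_\star(x_t)$. The action $\pi_\star(x)$ beats every other action by at least $1/8$, so
$$\mathrm{Reg}_T\ge\tfrac18\,\mathbb E[\text{number of mistakes}].\tag{2}$$

**The oracles.** We hide the policies behind a convex body, as in oracle lower bounds for convex geometry (Brieden et al., 2001). View $\nu$ as a constant policy, and put
$$\|u\|^2=\sum_x\|u(x)\|_1^2,\qquad\mathcal B=\{\text{policies }u:\|u-\nu\|^2\le\Lambda\},\qquad\bar\Pi=\operatorname{conv}(\mathcal B\cup\Pi).$$
A table $\Gamma$ *exposes* $\pi$ if $\langle\pi,\Gamma\rangle>\max_{u\in\mathcal B}\langle u,\Gamma\rangle$.

The optimizer returns the best exposed policy, breaking ties by index. If none is exposed, it returns a maximizer over $\mathcal B$ that depends only on $\Gamma$.

The *table of a history* sums its vectors $z_j$ by context. Each update or optimize call thus creates one table, and the other calls create none.

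### 4.2 Analysis

We use three lemmas, proved in Appendix B. The first supplies an oracle that ignores unexposed policies.

**Lemma 4.3 (The online oracle).** *There is an oracle with outputs in $\bar\Pi$ that satisfies Assumption 2.1 for $\bar\Pi$ with $R=C_0\ln N\ln K$. It is also defined when a slot of the list is left blank. Its output on $h$ is unchanged by blanking slot $i$, unless the table of some prefix of $h$ exposes $\pi_i$.*

The second says that exposing a policy requires information measured in squared $\ell_1$ distance. For rare actions, this is much smaller than the Shannon information.

**Lemma 4.4 (Exposure is unlikely).** *Let the values $\pi(x)\sim\mu(x)$ be independent, with $\|\mu-\nu\|^2\le\Lambda/4$. A fixed table exposes $\pi$ with probability at most $1/N$.*

The third bounds how much of this information one play provides.

**Lemma 4.5 (One play).** *Let $\pi_\star(x)\sim\nu$, and let $\mu(x)$ be its posterior after one play of action $a$ at $x$. If $a=0$, then $\mu(x)=\nu$. Otherwise $\mathbb E\|\mu(x)-\nu\|_1^2\le64\delta^2/(sK)$.*

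**Proof of Theorem 4.1.** The contexts are distinct with probability at least $0.99$. Condition on any distinct context sequence and on the reduction's random coins. We follow each run only until its $n_0$-th nonzero action, where $n_0=\lceil\delta T\rceil\le2\delta T$.

Let $\pi'$ be an independent policy with the same law as $\pi_\star$. Consider three runs that share the other policies and the reward vectors generated from $\pi_\star$:

- In the *real* run, slot $i_\star$ holds $\pi_\star$.
- In the *dummy* run, it holds $\pi'$.
- In the *blank* run, it is blank, and the run halts if $i_\star$ is looked up.

If no table of the blank run exposes $\pi_\star$ or $\pi'$, the three runs agree up to the first request to look up $i_\star$.

In the blank run, condition also on $i_\star$ and the other policies. The transcript then depends on $\pi_\star$ only through the observed rewards, whose likelihood factors over contexts. The posterior of $\pi_\star$ is therefore always a product distribution, with marginals $\mu$. Its marginal at a context not yet played is $\nu$. The policy $\pi'$ is independent of this run.

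We bound five bad events.

1. *The blank run reaches $\|\mu-\nu\|^2>\Lambda/4$.* This quantity is nondecreasing because contexts are distinct. By Lemma 4.5, its final mean is at most $128\delta^3T/(sK)$. Markov's inequality bounds the probability by $512\cdot10^{-6}$.
2. *While $\|\mu-\nu\|^2\le\Lambda/4$, a table of the blank run exposes $\pi_\star$ or $\pi'$.* Each table is determined by the preceding transcript. Lemma 4.4 bounds the probability by $2(N/100)/N=0.02$.
3. *The dummy run looks up $i_\star$.* That run is independent of $i_\star$, so the probability is at most $0.01$.
4. *The blank run has at least $\delta T/4$ hits,* meaning rounds with $a_t=\pi_\star(x_t)\ne0$. Each nonzero action is a hit with conditional probability at most $\delta$. The mean number of hits is at most $2\delta^2T$, so the probability is at most $8\delta\le0.08$.
5. *Fewer than $\delta T/2$ of the $T$ contexts have $\pi_\star(x_t)\ne0$.* By Chebyshev's inequality, the probability is at most $4/(\delta T)\le0.04$.

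With probability at least $1/2$, the contexts are distinct and no bad event occurs. The real and blank runs then coincide and never look up $i_\star$.

If they reach $n_0$ nonzero actions, at least $3\delta T/4$ of these are mistakes. Otherwise they last all $T$ rounds and make at least $\delta T/2-\delta T/4$ mistakes. By (2), the regret averaged over the construction is at least $\delta T/64$, and some realization attains this bound. ∎

## 5 A Separation for Polynomial-Time Algorithms

An algorithm designed for a specific class is not restricted to oracle calls. We now rule out such algorithms under a standard assumption (Jerrum, 1992; Alon et al., 1998). In this section $K=s=2$, and there are no delays.

**Assumption 5.1 (Planted clique).** Fix any $\gamma\in(0,1/2)$. Plant a uniformly random clique of size $\lceil n^{1/2-\gamma}\rceil$ in $G(n,1/2)$. No randomized polynomial-time algorithm recovers it with probability at least $1/2$ for all large $n$.

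**Theorem 5.2.** *There are classes $\Pi_M$, $M\ge2$, of deterministic policies computed by circuits of size $\mathrm{poly}(M)$, with the following properties.*

1. *A $\mathrm{poly}(M,T)$-time full-information learner has regret $O(\sqrt T\log(MT))$ on every sequence.*
2. *A bandit algorithm with unbounded time has regret $O(\sqrt{T\log T})$.*
3. *A $\mathrm{poly}(M,T)$-time bandit algorithm has regret $O((T\log(MT))^{2/3})$.*
4. *Under Assumption 5.1, for no $\gamma>0$ does a $\mathrm{poly}(M,T)$-time bandit algorithm have regret $O(T^{2/3-\gamma})$ for all $M\le T$. This holds even when rewards are stochastic and realizable and only the contexts are adaptive.*

### 5.1 The policy class

Let $G$ be a graph on $[M]$, and set $\lambda=10\sqrt{\ln M}$. Let $A_{uv}=1$ if $u=v$ or $uv$ is an edge, and $A_{uv}=-1$ otherwise.

A *core* is a clique $C$ with $|C|>3\lambda^2$ such that no outside vertex has more than $2|C|/3$ neighbors in $C$. Call $G$ *good* if it has a core $C$ for which $E=A-\mathbf 1_C\mathbf 1_C^\top$ satisfies
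$$\|E_{S,S}\|_{\mathrm{op}}\le\lambda\sqrt{|S|}\qquad\text{for every }S\subseteq[M].\tag{3}$$

The next two lemmas are proved in Appendix C. The first adapts the spectral method of Alon et al. (1998) to adversarial subsets.

**Lemma 5.3 (Decoding).** *A good graph has exactly one core $C$. Given $G$ and a nonempty $S\subseteq[M]$, a polynomial-time procedure either returns $C$ or reports failure. It returns $C$ whenever $|S\cap C|\ge100\lambda\sqrt{|S|}$.*

**Lemma 5.4 (Random graphs are good).** *Put each vertex in $C$ independently with probability $\delta\ge M^{-3/4}$, and plant $C$ in $G(M,1/2)$. With probability $1-O(M^{-3})$, the result is good with core $C$.*

Contexts are pairs $(G,v)$ of an arbitrary graph and a vertex. The class $\Pi_M$ contains the constant policy $0$ and, for each good $G$ with core $C$, the policy
$$\pi_G(G',v)=\mathbf 1\{G'=G,\ v\in C\}.$$
The class behaves like a fuzzy vault (Juels and Sudan, 2006): any reward sequence on which $\pi_G$ does surprisingly well reveals $C$.

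**Lemma 5.5 (Efficient full information).** *There is a $\mathrm{poly}(M,T)$-time oracle for $\Pi_M$ that satisfies Assumption 2.1 for $\ell\le T$, with $R=O(\log^2(MT))$.*

**Proof.** First fix a good graph $G$ with core $C$. A prediction is a probability of action $1$, and the gain of that action is $z(1)-z(0)\in[-2,2]$. Run projected online gradient ascent on
$$\mathcal U=\{u\in[0,1]^M:\|u\|_2^2\le10^4\lambda^2(1+\ln M)\}.$$
Its regret to $\mathcal U$ after $\ell$ steps is $O(\sqrt\ell\log M)$.

After each step, sort the vertices by decreasing cumulative gain $\Gamma(v)$ and apply Lemma 5.3 to every initial segment. Once it succeeds, predict $\mathbf 1_C$ forever.

Suppose all attempts fail after some step. Give the $j$-th vertex the weight $\min\{1,100\lambda/\sqrt j\}$ if its cumulative gain is positive, and weight $0$ otherwise. These weights form a vector $u\in\mathcal U$. For $\theta>0$, the set $S_\theta=\{v:\Gamma(v)>\theta\}$ is an initial segment, of size $j$ say. Hence
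$$|C\cap S_\theta|\le\min\{j,100\lambda\sqrt j\}\le\sum_{v\in S_\theta}u(v).$$
Integrating over $\theta>0$ gives $\sum_{v\in C}\Gamma(v)\le\langle u,\Gamma\rangle$.

The regret to $\mathbf 1_C$ is therefore $O(\sqrt\ell\log M)$ through the last failed step. The next step adds at most $2$, and later steps add nothing.

For general contexts, run Hedge over $T+1$ experts. Expert $0$ always plays $0$. Expert $j$ runs the learner above on the $j$-th distinct graph seen and plays $0$ elsewhere. The learner runs in polynomial time on every graph, good or not. Hedge adds regret $O(\sqrt{\ell\log T})$. ∎

### 5.2 Analysis

In the hard environment, a visitor keeps returning until shown the ad and then leaves for good. Ignoring a valuable visitor is thus expensive, yet no visitor can be tested twice.

**Proof of Theorem 5.2.** Part 1 is Lemma 5.5, and part 3 follows from it by Theorem 3.1.

For part 2, use the same $T+1$ experts, except that expert $j$ computes the core of its graph by brute force. EXP4.P has regret $O(\sqrt{T\log T})$ against all of them simultaneously with probability $1-1/T$ (Beygelzimer et al., 2011).

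For part 4, suppose that $\mathsf{ALG}$ is such an algorithm. We may assume $\gamma\le1/10$. We will recover a planted clique of size $k=\lceil n^{1/2-\gamma}\rceil$ in an $n$-vertex graph. Set
$$\delta=\frac k{4n-3k},\qquad M=2\lceil n^{1-\gamma}\rceil,\qquad m=\lceil\sqrt n\rceil,\qquad T=\frac{mM}2.$$
Then $\delta T=\Theta(n^{1-2\gamma})=o(M)$, and
$$T^{2/3-\gamma}=\Theta(n^{1-13\gamma/6+\gamma^2})=o(\delta T).$$
For large $n$ we also have $M\le T$ and $\delta\ge M^{-3/4}$.

*The environment.* Draw $(G,C)$ as in Lemma 5.4. Present the contexts $(G,1),\dots,(G,M)$ in order. The *visit* of a vertex ends when the learner plays $1$, or after $m$ rounds. If all visits end early, repeat the last context.

Action $0$ pays $1/2$. Action $1$ pays $1$ on $C$, and an independent $\mathrm{Ber}(1/4)$ reward elsewhere. For good $G$, its mean is $1/4+3\pi_G(x)/4$, so the rewards are realizable.

Every round in which the action at $(G,v)$ differs from $\mathbf 1\{v\in C\}$ costs at least $1/4$ in expectation. By the assumed regret bound and Lemma 5.4,
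$$\mathbb E[\text{number of such rounds}]\le O(T^{2/3-\gamma})+O(TM^{-3})=o(\delta T).\tag{4}$$

*Waiting times reveal membership.* Let $\tau_v\in[0,m]$ count the plays of action $0$ during the visit of $v$, with $\tau_v=0$ if it never starts. Let $I$ be an independent uniform vertex. By (4),
$$\mathbb E[\tau_I\mid I\in C]=\frac{\mathbb E\sum_{v\in C}\tau_v}{\delta M}=o(m).\tag{5}$$

Let $P$ count the visits ended by action $1$. By (4), $\mathbb EP\le\delta M+o(\delta T)=o(M)$. So $P<M/2$ with probability $1-o(1)$.

In that case the visits occupy all $T$ rounds, because completing them would take more than $mM/2=T$ rounds. Thus $\sum_v\tau_v=T-P=(1-o(1))T$. Together with (5), this gives
$$\mathbb E[\tau_I\mid I\notin C]\ge(1/2-o(1))\,m.\tag{6}$$

*Simulating one test.* Take a vertex $v$ of the input graph and a group of $M-1$ other vertices. Assume for now that the members of the group are planted independently, each with probability $k/n=4\delta/(1+3\delta)$.

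Give each member $u$ an independent label $b_u\sim\mathrm{Ber}((1+3\delta)/4)$. In the graph induced on the group and $v$, redraw uniformly every edge indicator that touches a vertex labeled $0$. Let $C$ consist of the planted members labeled $1$, together with $v$ if $v$ is planted. Independently for the members $u$,
$$\Pr(u\in C)=\delta,\qquad\Pr(b_u=1\mid u\in C)=1,\qquad\Pr(b_u=1\mid u\notin C)=\tfrac14.$$
Given $C$ and the labels, $C$ is a clique and all other edge indicators are independent and uniform.

Insert $v$ at a uniform position $I$. Run $\mathsf{ALG}$ on this graph, using $b_u$ as the reward of action $1$ at $u$. Stop when the visit of $v$ ends or the horizon is reached.

Each label is used at most once, and the reward of action $1$ at $v$ is never needed. So the simulation is exact and does not require knowing $C$. The output $\tau_I$ has the conditional law in (5) if $v$ is planted, and the one in (6) otherwise.

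*Amplification.* We repeat the test on induced subgraphs, a device also used by Hirahara and Shimizu (2024). Fix $L=\lceil\ln^2n\rceil$ disjoint groups. Their union $Y$ has size $o(n)$. For each $v\notin Y$, run one test per group with fresh randomness, and accept $v$ if the average output is below $m/4$.

Under the independence assumption, the $L$ outputs are independent given the status of $v$. By (5), (6) and Hoeffding's inequality, either kind of error has probability $e^{-\Omega(L)}$.

To remove the assumption, let $\sigma\in\{0,1\}^Y$ be the membership pattern of $Y$. Given the planted set, the error probability for $v$ depends only on $\sigma$ and the status of $v$. Let $\phi(\sigma)$ be the sum of these probabilities over the two statuses. Some decision is wrong with probability at most $\mathbb E\min\{1,n\phi(\sigma)\}$, which is $o(1)$ when $\sigma$ has independent coordinates.

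Drawing $|Y|$ balls with and without replacement from a two-color urn of size $n$ gives laws at total variation distance $O(|Y|/n)$ (Diaconis and Freedman, 1980). The expectation is therefore $o(1)$ under the true law of $\sigma$ as well.

With probability $1-o(1)$, the accepted set is exactly the planted clique outside $Y$ and has at least $k/2$ vertices. Add every vertex of $Y$ adjacent to all of it. A vertex that is not planted is added with probability at most $n2^{-k/2}+o(1)$. We have recovered the clique in polynomial time, contradicting Assumption 5.1. ∎

## 6 Conclusions and Discussion

Efficient $\sqrt T$ regret under full information guarantees efficient $T^{2/3}$ regret under bandit feedback, and in general nothing better. Delay behaves differently: its additive term matches the statistical one up to a logarithm, without any stability assumption. The regression oracle of the function approximation framework thus supplies something that online classification cannot.

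Two limitations suggest further work.

First, the oracles of Theorem 4.1 are proper and exact for a convex relaxation of $\Pi$. An exact optimizer for the finite class itself would make the i.i.d. instance easy (Agarwal et al., 2014). We do not know whether such an optimizer, together with an online oracle, gives $\sqrt T$ regret for adversarial contexts.

Second, Theorem 5.2 uses adaptive contexts whose length is polynomial in $T$. We do not know how to obtain the separation from a standard assumption with oblivious or short contexts.

## References

- J. Abernethy and A. Rakhlin. An efficient bandit algorithm for $\sqrt T$ regret in online multiclass prediction? COLT, 2009.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.
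- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Awasthi, M. Charikar, K. Lai and A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
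- G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT, 2023.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. COLT, 2024.
- D. Foster and A. Krishnamurthy. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. NeurIPS, 2018.
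- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
- M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- A. Juels and M. Sudan. A fuzzy vault scheme. *Designs, Codes and Cryptography*, 2006.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML, 2008.
- J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. NeurIPS, 2007.
- O. Levy, L. Erez, A. Cohen and Y. Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. NeurIPS, 2025.
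- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.
- A. Ryabchenko, I. Attias and D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- V. Syrgkanis, H. Luo, A. Krishnamurthy and R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NeurIPS, 2016.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

## A Proofs for Section 3

**Proof of Theorem 3.1.** The bound is trivial if $sKR\ge T$, so assume otherwise. For the analysis, let the algorithm also process feedback that arrives after round $T$.

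Fix $\pi\in\Pi$. Exploration costs at most $\varepsilon T$. Since $w_t$ maximizes $\langle y_t-q_t,\cdot\rangle$ over $[0,1]^K$,
$$\langle\pi(x_t)-q_t,r_t\rangle\le\underbrace{\langle\pi(x_t)-y_t,\,r_t-w_t\rangle}_{(a)}+\underbrace{\langle\pi(x_t)-q_t,\,w_t\rangle}_{(b)}.$$

*Term (a).* The coins of round $t$ are $\xi_t$, $\bar a_t$, $\zeta_t$ and a uniform variable used to draw $b_t$. They are independent of $(x_t,r_t,y_t,w_t)$ in both cases of the theorem:

- In an oblivious environment, they affect no oracle copy until $y_t$ and $w_t$ have been computed.
- Under FIFO, $\mathsf A$ processes exactly rounds $1,\dots,t-1$ before round $t$. So $y_t$ and $w_t$ are determined by $x_t$ and the data and coins of earlier rounds.

Consequently,
$$\mathbb E[z_t\mid x_t,r_t,y_t,w_t]=\frac\varepsilon K(r_t-w_t),\qquad\Pr(z_t\ne0)\le\frac{(s+1)\varepsilon}K\le\frac{2s\varepsilon}K.$$
By Assumption 2.1 and Jensen's inequality, the expected sum of (a) is at most
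$$\frac K\varepsilon\sqrt{\frac{2Rs\varepsilon T}K}=\sqrt{\frac{2sKRT}\varepsilon}.$$

*Term (b).* Let $n_c$ count the rounds assigned to $\mathsf B_c$. At the start of round $t$, at least $c(t)-1$ earlier rounds are outstanding. Round $u$ is outstanding at the start of at most $d_u$ rounds. Hence $\sum_c(c-1)n_c\le D$. By Assumption 2.1 and Cauchy–Schwarz, the sum of (b) is at most
$$\sum_c\sqrt{Rn_c}\le\sqrt{RT}+\sqrt{RD\sum_{c=2}^T\frac1{c-1}}\le\sqrt{RT}+\sqrt{RD(1+\ln T)}.$$

Substitute $\varepsilon$ and use $\sqrt{RT}\le R^{1/3}T^{2/3}$. ∎

## B Proofs for Section 4

### B.1 Proofs for Subsection 4.2

**Proof of Lemma 4.3.** Let $q=\log_2(2K)\ge2$ and $1/p+1/q=1$. We use two standard facts (see Orabona, 2019).

- The function $\frac{q-1}2\|\cdot\|_p^2$ is $1$-strongly convex with respect to $\|\cdot\|_p$.
- Follow-the-regularized-leader (FTRL), with a nonnegative $1$-strongly convex regularizer $\psi$ and nonincreasing steps $\eta_j$, has regret at most $\max\psi/\eta_\ell+\frac12\sum_{j\le\ell}\eta_j\|z_j\|_*^2$.

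Run FTRL on $\mathcal B$ with
$$\psi(u)=\frac{q-1}2\sum_x\|u(x)-\nu\|_p^2\le\frac{q\Lambda}2.$$
This is $1$-strongly convex for the norm $(\sum_x\|u(x)\|_p^2)^{1/2}$. Each example has dual norm at most $K^{1/q}\le2$. With $\eta_j=\sqrt{q\Lambda/(8j)}$, the regret to $\mathcal B$ is at most $\sqrt{8q\Lambda\ell}$ for every $\ell$.

Define $N+1$ experts. Expert $0$ follows FTRL. Expert $i$ follows FTRL until the table of the history first exposes $\pi_i$, and plays $\pi_i$ from the next step on. The expert of a blank slot always follows FTRL.

Before exposure, $\pi_i$ has gained no more than the best element of $\mathcal B$. The exposing step adds at most $2$ to the regret of expert $i$, and later steps add nothing. So expert $i$ has regret at most $\sqrt{8q\Lambda\ell}+2$ to $\pi_i$.

The oracle outputs the Hedge mixture of these experts, which lies in $\bar\Pi$. Hedge adds regret $O(\sqrt{\ell\log N})$. The resulting bound of $O(\sqrt{\ell\log N\log K})$ holds against $\mathcal B\cup\Pi$, and hence against $\bar\Pi$ by linearity. An unexposed expert behaves exactly like a blank one. ∎

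**Proof of Lemma 4.4.** We use the conditioning argument of Marton (1986). Let $P$ be the law of $\pi$ and $H$ the event of exposure, and assume $P(H)>0$.

The policy $u=\mathbb E[\pi\mid H]$ satisfies $\langle u,\Gamma\rangle>\max_{\mathcal B}\langle\cdot,\Gamma\rangle$, so $u\notin\mathcal B$. By the triangle inequality, $\|u-\mu\|\ge\sqrt\Lambda/2$. Since $P$ is a product measure, superadditivity of relative entropy and Pinsker's inequality give
$$\ln\frac1{P(H)}=\mathrm{KL}\big(P(\cdot\mid H)\,\|\,P\big)\ge\sum_x\mathrm{KL}\big(u(x)\,\|\,\mu(x)\big)\ge\frac12\|u-\mu\|^2\ge\frac\Lambda8=\ln N.\qquad∎$$

**Proof of Lemma 4.5.** The reward of action $0$ is independent of $\pi_\star(x)$.

For $a\ne0$, let $Y$ be the reward and $X=\mathbf 1\{\pi_\star(x)=a\}$. Put $\beta=\mathbb EX\le2\delta/K$. The posterior rescales all coordinates other than $a$ by a common factor, so
$$\|\mu(x)-\nu\|_1=2\,\big|\mathbb E[X\mid Y]-\beta\big|.$$
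We have $\operatorname{Cov}(X,Y)=\beta(1-\beta)(1/2-\rho)\le\beta/2$. Also $\operatorname{Var}Y\ge\rho/2$, because $\mathbb EY\in[\rho,1/2]$. Since $Y$ is binary,
$$\mathbb E\|\mu(x)-\nu\|_1^2=\frac{4\operatorname{Cov}(X,Y)^2}{\operatorname{Var}Y}\le\frac{2\beta^2}\rho\le\frac{64\delta^2}{sK}.\qquad∎$$

### B.2 Proof of Corollary 4.2

The upper bound is Theorem 3.1. For the lower bound, it suffices to prove each term separately.

For the first term, apply Theorem 4.1 with $N=\lfloor\exp(R/(C_0\ln K))\rfloor$. If $c\le1/(2C_0)$, then $N\ge Q^2\ge100Q$.

For the delay term, we use the blocking argument of Weinberger and Ordentlich (2002), as Levy et al. (2025) do. Put
$$b=\min\{T,1+\lfloor D/T\rfloor\},\qquad J=\lfloor T/b\rfloor,\qquad h=\min\{J,\lfloor c'R\rfloor\}.$$
Let $\Pi$ contain all maps from $h$ contexts to $\{0,1\}$. For a small absolute $c'$, Hedge satisfies Assumption 2.1. For small enough $c$, the condition on $Q$ ensures $h\ge1$.

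Give each context $\lfloor J/h\rfloor$ blocks of $b$ rounds, and give leftover rounds zero reward. In each block, a fair coin selects action $0$ or $1$ to pay $1$ throughout, and all other actions pay $0$. Feedback arrives at the end of the block, so the total delay is at most $(b-1)T\le D$.

The learner earns at most $b/2$ per block in expectation. By Khintchine's inequality, the best policy in hindsight exceeds the learner's total in expectation by
$$\Omega\big(bh\sqrt{J/h}\big)=\Omega\big(\min\{T,\sqrt{DR}\}\big).$$
Some fixed sequence of coins attains this bound. ∎

## C Proofs for Section 5

**Proof of Lemma 5.3.** *Uniqueness.* Let $C$ be a core satisfying (3). On any clique $O$ disjoint from $C$, the matrix $E$ is all ones, so (3) gives $|O|\le\lambda^2$.

If $C'$ is a core, then $|C'\setminus C|\le\lambda^2<|C'|/3$. A vertex of $C\setminus C'$ would be adjacent to more than two thirds of $C'$, so $C\subseteq C'$. A vertex of $C'\setminus C$ would then be adjacent to all of $C$, so $C'=C$.

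*The procedure.* Compute a matrix $B$ of rank at most one whose spectral distance to $A_{S,S}$ is within $1$ of the smallest possible. For each row of $B$:

1. Let $H$ be the set of coordinates of that row that exceed $1/2$.
2. Let $U=\{v\in[M]:\sum_{u\in H}A_{vu}\ge|H|/2\}$.
3. Keep the vertices of $U$ with at least $0.8|U|$ neighbors in $U$. Return this set if it is a core.

Being a core is checkable in polynomial time. By uniqueness, only $C$ can be returned.

*Correctness.* Suppose $\kappa=|S\cap C|\ge100\lambda\sqrt{|S|}$. Since $|S|\ge\kappa$, this implies $\kappa\ge10^4\lambda^2$.

Let $J=\mathbf 1_{S\cap C}\mathbf 1_{S\cap C}^\top$. By (3), $\|A_{S,S}-J\|_{\mathrm{op}}\le\kappa/100$, so $\|B-J\|_{\mathrm{op}}\le3\kappa/100$. The matrix $B-J$ has rank at most two, so $\|B-J\|_F^2\le18\kappa^2/10^4$. Some row indexed by $S\cap C$ therefore has squared error at most $18\kappa/10^4$. For that row,
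$$|H\,\triangle\,(S\cap C)|\le72\kappa/10^4<\kappa/100.$$
Every $v\in C$ then has $\sum_{u\in H}A_{vu}\ge|H|-\kappa/50\ge|H|/2$. Hence $C\subseteq U$.

Take any $O\subseteq U\setminus C$ with $|O|\le|H|$. The rows of $A$ and $E$ agree on $O$. Applying (3) to $O\cup H$ gives
$$\frac{|O||H|}2\le\mathbf 1_O^\top E\,\mathbf 1_H\le\lambda\sqrt{2|H|}\,\sqrt{|O||H|},$$
so $|O|\le8\lambda^2$. Because $|H|>8\lambda^2$, it follows that $|U\setminus C|\le8\lambda^2\le|C|/1000$.

A vertex of $C$ has at least $|C|-1\ge0.8|U|$ neighbors in $U$. Any other vertex has at most $2|C|/3+|C|/1000<0.8|U|$. The last step therefore returns $C$. ∎

**Proof of Lemma 5.4.** Since $\delta M\ge M^{1/4}$, Chernoff bounds show that $C$ is a core except with probability $Me^{-\Omega(M^{1/4})}$.

Condition on $C$, and let $E'$ be $E$ with its diagonal set to zero. The entries of $E'$ above the diagonal are independent, and each is zero or a uniform sign. For a unit vector $u$, Hoeffding's inequality gives
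$$\Pr\big(|u^\top E'u|>t\big)\le2e^{-t^2/4}.$$

For $|S|=j$, the unit sphere of $\mathbb R^S$ has a $1/4$-net of size at most $9^j$. The norm $\|E'_{S,S}\|_{\mathrm{op}}$ is at most twice the maximum of $|u^\top E'u|$ over this net. Take $t=4\sqrt{j\ln M}$ and a union bound over all $S$. Except with probability
$$\sum_{j\ge1}2(9M)^jM^{-4j}=O(M^{-3}),$$
every nonempty $S$ satisfies $\|E_{S,S}\|_{\mathrm{op}}\le8\sqrt{|S|\ln M}+1\le\lambda\sqrt{|S|}$. ∎
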